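# Inhibition and the edge of stability set the information capacity of stochastic binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can the instantaneous activity of a recurrent network reveal about a stimulus when its connectivity is chosen optimally? We study $N$ stochastic binary neurons with logistic updates, which receive a uniformly distributed scalar input through bounded, nonnegative gains. If the total synaptic weight onto each neuron is bounded by a constant, the optimum has a sharp transition at the edge of stability. Up to and including the edge, every network encodes $O(\log N)$ bits. At any fixed distance beyond it, some networks obeying Dale's law encode $\Omega(N/\log^2N)$ bits on a sufficiently slow input. With unrestricted weights and slow inputs, the optimum is $N/2+O(1)$ bits, and one inhibitory neuron suffices to reach it. Without inhibition, no choice of weights gives more than $\log_2(N+1)$ bits. In every network, the input must persist for a time of order at least $4^I/N$ for $I\ge1$ bits to be encoded.

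---

A sensory circuit must turn a noisy drive into a pattern of activity from which the stimulus can be read. Independent neurons with fixed, smooth tuning curves do this inefficiently: $N$ of them carry about $\frac12\log N$ bits on a scalar variable [1]. Grid codes resolve exponentially many values [2], but their analysis takes finely structured tuning curves as given. A circuit that only receives a noisy, graded signal has to create such structure through its own dynamics.

Barzon, Busiello and Nicoletti [3] identified two relevant ingredients. In a model with one excitatory and one inhibitory population, they found that information on a slow input peaks where inhibition just stabilizes excitation, and they proposed extending the analysis to microscopic networks. Finite readout times can move such an optimum [4]. Couplings have also been optimized in symmetric networks [5] and in a pair of nonreciprocal sensors [6].

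Two results from other fields are closest to ours. Owen and Horowitz [7] showed that *nested hysteresis* gives a molecule a sensitivity exponential in its number of binding sites. The outcome is a sharp switch, which conveys about one bit. Samaniego [8] and Leighton and Rivest [9] showed that the best $K$-state automaton estimates the bias of a coin with squared error of order $1/K$. A neural network has $2^N$ states, but only $O(N^2)$ parameters, and bounded synapses leave all of its neurons exposed to noise.

In this work, we optimize over all connectivities of a microscopic network. We prove that more than logarithmic information requires both inhibition and a synaptic budget beyond the edge of stability. Together, these two conditions allow nearly extensive information.

We consider binary neurons $s_i\in\{0,1\}$ [10]. Each is updated at rate one, and is then set to $1$ with probability

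$$
\sigma(u_i)=\frac1{1+e^{-u_i}},\qquad u_i=\sum_jW_{ij}s_j+\theta_i+b_ih,\qquad 0\le b_i\le1. \tag{1}
$$

Thresholds are arbitrary and self-couplings are allowed. A network obeys *Dale's law* if each column of $W$ has a single sign, and is *excitatory* if all $W_{ij}\ge0$.

The input $h$ is uniform on $[0,1]$ and is redrawn independently at rate $1/\tau$. We write $I_\tau$ for the stationary mutual information between the current input and the current activity $s$. Its limit $I_\infty$ is obtained by drawing $s$ from the stationary law at fixed $h$. Information is in bits, and $\log$ has base two.

Two constraints apply to every network. To state the second, freeze the noise and the state at the last redraw, and let the current input range from $0$ to $1$. Let $U$ and $V$ count how many times a coordinate of the resulting pattern $s$ turns on and turns off, respectively.

**Proposition.** *For every network and every finite $\tau$,*

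$$
I_\tau\le\log\!\left(1+\tfrac12\sqrt{N\tau}\right), \tag{2}
$$

$$
2^{I_\tau}\le1+\langle U\rangle+\langle V\rangle,\qquad |U-V|\le N. \tag{3}
$$

Equation (3) makes a form of balance necessary. To encode extensive information, the input must cause exponentially many activations and suppressions, and their numbers must agree to within $N$. Suppressions require inhibitory synapses.

With unrestricted weights, the optimum can be found up to an additive constant.

**Theorem 1.** *The supremum of $I_\infty$ over networks of $N$ neurons is*

*(a) $\frac12\log N+O(1)$ among networks with symmetric $W$ and zero diagonal;*

*(b) $\log N+O(1)$ among excitatory networks;*

*(c) $N/2+O(1)$ among all networks.*

*The value in (c) is reached by networks that obey Dale's law, have one inhibitory neuron, and receive the input on one excitatory neuron. For every $\tau$, all networks satisfy $I_\tau\le N/2+2$, and excitatory networks satisfy $I_\tau\le\log(N+1)$.*

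Part (a) is the familiar equilibrium scaling, included for comparison. The upper bound in (c) adapts the spanning-tree method of Ref. [9]. All proofs are in the Supplemental Material (SM).

The network for (c) has an inhibitory neuron $z$, a sensory neuron $s_0$, and $n=N-2$ memory neurons. Put $K=2^n$ and $v=\sum_{j=1}^n2^{j-1}s_j$. The fields are

$$
u_z=\frac{8v}K-4,\qquad u_0=h+1-3z,\qquad
u_j=\Gamma\Big(\sum_{i=0}^{j-1}s_i-j\Big)-L_j+(\Gamma j+2L_j)s_j, \tag{4}
$$

with $1\ll\Gamma\ll L_1\ll\dots\ll L_n$. The excitatory neurons implement the nested hysteresis of Ref. [7]. The inhibitory neuron feeds their state back to $s_0$, and $v$ settles where inhibition holds the mean of $s_0$ at $1/2$. This feedback converts a switch into a register that resolves of order $2^{N/2}$ input levels.

That network needs diverging weights. We therefore impose a fixed synaptic budget,

$$
\sum_j|W_{ij}|\le w\qquad\text{for every }i. \tag{5}
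$$

The rate equations associated with Eq. (1) have Jacobian $-1+\mathrm{diag}(\sigma')W$, and $\max\sigma'=1/4$. Hence $w=4$ is the edge of stability: it is the largest budget with which no connectivity can make a fixed point linearly unstable. Let $\mathcal C_N(w,\tau)$ be the supremum of $I_\tau$ under Eq. (5).

**Theorem 2.** *(a) As $N\to\infty$, uniformly in $\tau$,*

$$
\mathcal C_N(w,\tau)\le
\begin{cases}
(\frac12+o(1))\log N,&w<4,\\[2pt]
(\frac32+o(1))\log N,&w=4.
\end{cases}
$$

*(b) For every $w>4$ there are $c_w,C_w>0$ such that, for all $N\ge2$ and $2\le\tau\le\infty$, some network obeying Dale's law and Eq. (5) has*

$$
I_\tau\ge c_w\min\left\{\frac N{\log^2N},\ \log\tau\right\}-C_w. \tag{6}
$$

Since uncoupled neurons already give $\frac12\log N-O(1)$ bits, it follows that

$$
\lim_{N\to\infty}\frac{\log\mathcal C_N(w,\infty)}{\log N}=
\begin{cases}0,&w\le4,\\ 1,&w>4.\end{cases} \tag{7}
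$$

For excitatory networks, this exponent is zero at every $w$. Equations (2) and (6) also determine the trade-off between speed and accuracy beyond the edge: for large $N$, $\mathcal C_N(w,\tau)$ has order $\log\tau$ throughout $N\le\tau\le2^{N/\log^2N}$.

Part (a) follows from Dobrushin's contraction argument [11]. Part (b) must overcome the following obstacle. Measuring $k$ bits takes a time exponential in $k$, and a bistable population needs of order $k$ neurons to keep one bit for that long. Storing the bits separately would therefore give only $k\sim\sqrt N$. We instead store an encoded count in populations of $O(\log k)$ neurons, which fail repeatedly and are refreshed by an excitatory-inhibitory oscillator. The proof draws on signal restoration in noisy circuits [12], computation on encoded data [13], and the three-valued treatment of metastable signals [14].

Overall, the two ingredients singled out in Ref. [3] determine how the optimal information scales with network size. The edge of stability has a different role in the two settings. For the fixed architecture of Ref. [3] it locates a peak, whereas for optimized connectivity it marks the onset of nearly extensive coding.

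Our lower bounds concern designed networks of binary neurons. They do not describe random connectivity or the Langevin model of Ref. [3]. We leave open whether the factor $\log^2N$ in Eq. (6) can be removed, and whether plasticity can find such networks.

---

# Supplemental Material

## S1. Bounds on the mutual information

Let $P_h$ be the law of $s$ given $h$, and let $F(h)$ be its Fisher information. Comparing $P_h$ with the distribution proportional to $\sup_hP_h(s)$ gives $I\le\log\sum_s\sup_hP_h(s)$. Moreover,

$$\sup_hP_h\le P_0+\int_0^1|\partial_hP_h|\,dh,\qquad \sum_s|\partial_hP_h|\le\sqrt F.$$

Therefore

$$
I\le\log\Big[1+\Big(\int_0^1F\,dh\Big)^{1/2}\Big]. \tag{S1}
$$

Fisher information cannot increase under a map independent of $h$. We may thus replace $F$ by the Fisher information of any variable that determines $s$.

Conversely, $I$ is minus the differential entropy of $h$ given $s$. For any estimate $\hat h(s)$ and $\Delta\le1/2$,

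$$
\langle|\hat h-h|\rangle\le\Delta\ \Rightarrow\ I\ge\log\frac1{2e\Delta},
\qquad
\Pr(|\hat h-h|\le\Delta)\ge q\ \Rightarrow\ I\ge q\log\frac1{2\Delta}-1. \tag{S2}
$$

The first bound uses the maximum-entropy property of the Laplace law. The second follows by conditioning on whether the estimate is accurate, which reveals at most one bit.

For finite $\tau$, let $a$ be the time since the last redraw. The input $h$, the age $a$, and the state at that redraw are independent. If $\bar P$ is the law of that state and $Q_h$ is the generator at fixed input, then

$$
P_h=\int_0^\infty\tau^{-1}e^{-a/\tau}\,\bar Pe^{aQ_h}\,da. \tag{S3}
$$

As $\tau\to\infty$, this tends to the stationary law of $Q_h$. Bounded convergence gives $I_\tau\to I_\infty$.

**Proof of the Proposition.** Record $a$, the state at the redraw, and the times and outcomes of all later updates. Each update contributes Fisher information $b_i^2\sigma(1-\sigma)\le1/4$, and there are $N\tau$ updates on average. Equation (S1) gives Eq. (2).

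Next, implement each update by comparing $\sigma(u_i)$ with an independent uniform variable. Let $\omega$ comprise these variables, the update times, $a$, and the state at the redraw. Given $\omega$, the pattern $s$ is a piecewise constant function of $h$ with at most $1+U+V$ values. Since $\omega$ is independent of $h$,

$$I_\tau\le I(h;s\mid\omega)\le\langle\log(1+U+V)\rangle.$$

Jensen's inequality gives the first part of Eq. (3). The second holds because each coordinate turns on and off alternately. ∎

**Upper bounds in Theorem 1.** In case (a), the stationary law is proportional to $\exp(\frac12s^TWs+\theta\cdot s+h\,b\cdot s)$. Thus $F=\mathrm{Var}(b\cdot s)=\partial_h\langle b\cdot s\rangle$ and $\int F\le N$. Equation (S1) gives $I_\infty\le\log(1+\sqrt N)$.

In case (b), induction over the updates shows that every coordinate is nondecreasing in $h$ at fixed $\omega$. Hence $V=0$ and $U\le N$, so $I_\tau\le\log(N+1)$.

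In case (c), Eq. (S3) is the stationary law of $Q_h$ supplemented by jumps to each $s'$ at rate $\bar P(s')/\tau$. We treat these jumps as additional edges, absent if $\tau=\infty$. By the Markov chain tree theorem, $P_h$ is the law of the root of a random spanning tree. The tree is directed toward its root and has probability proportional to the product of its rates.

Write this probability as $e^{\varphi(h)}/Z(h)$. Each of the $2^N-1$ rates is constant or has the form $\sigma(\pm u_i)$. Therefore $|\varphi'|\le2^N$ and $\varphi''\ge-2^N/4$. The tree has Fisher information

$$\mathrm{Var}\,\varphi'=\partial_h\langle\varphi'\rangle-\langle\varphi''\rangle,$$

whose integral is at most $\frac94\,2^N$. Equation (S1) gives $I_\tau\le\log(1+\frac32\,2^{N/2})\le N/2+2$. ∎

**Proof of Theorem 2(a).** Changing $s_j$ changes $\sigma(u_i)$ by at most $\tanh(|W_{ij}|/4)$. By concavity, the sum of these influences over $j$ is at most $\kappa=N\tanh(w/4N)$. We have $1-\kappa\ge1-w/4$ for $w<4$, and $1-\kappa\ge1/(5N^2)$ for $w=4$.

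Run two copies with the same input and noise. Their disagreement probabilities obey $\dot d_i\le-d_i+\kappa\max_jd_j$. After time $t=2\ln N/(1-\kappa)$, the copies differ with probability at most $Ne^{-(1-\kappa)t}=1/N$.

Condition on $a$, which can only increase the information, and take $a=\infty$ if $\tau=\infty$. If $a\le t$, the Fisher information is at most $Nt/4$. Otherwise, start a second copy from the silent state a time $t$ before the observation. That copy has Fisher information at most $Nt/4$. By Fano's inequality, $s$ carries at most two more bits than the copy. Hence

$$I_\tau\le\log\big(1+\tfrac12\sqrt{Nt}\big)+2,$$

which gives both claims. ∎

## S2. Optimal networks with unrestricted synapses

We prove the lower bounds in Theorem 1. For (a), take uncoupled neurons with $u_i=h$. Their mean activity gives an estimate with mean error $O(N^{-1/2})$, and Eq. (S2) applies.

The other cases use a separation of timescales. Suppose that one neuron turns on at rate $\epsilon[f_++o(1)]$ and off at rate $\epsilon[f_-+o(1)]$, where $f_\pm>0$ depend on the remaining neurons. As $\epsilon\to0$, every limit of the stationary law is a mixture of the two stationary laws with that neuron clamped. Its exact flux balance, divided by $\epsilon$, fixes the mixture:

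$$
\Pr(0)\,\langle f_+\rangle_0=\Pr(1)\,\langle f_-\rangle_1. \tag{S4}
$$

Pointwise convergence of $P_h$ implies convergence of the information. Finite weights therefore approach the information of any iterated limit of this kind.

**Excitatory networks.** Take $n=\lfloor N/2\rfloor$ sensors with field $h$, and let $Y$ be the number of active sensors. Define

$$\gamma(h)=\ln\frac{1+e^{h+1}}{1+e^{h-1}},$$

so that $\gamma'\ge1/3$ on $[0,1]$. Add $n$ readouts. The $j$th has field $Y+\ln\epsilon-n\gamma(j/n)$ when off and $Y-\ln\epsilon$ when on. All weights are nonnegative for small $\epsilon$.

Since $\langle e^Y\rangle/\langle e^{-Y}\rangle=e^{n\gamma(h)}$, Eq. (S4) gives readout $j$ the limiting odds $e^{n[\gamma(h)-\gamma(j/n)]}$. It thus differs from $\mathbf 1\{h>j/n\}$ with probability at most $e^{-|nh-j|/3}$. The fraction of active readouts estimates $h$ with mean error $O(1/n)$, and Eq. (S2) proves (b).

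**One inhibitory neuron.** In Eq. (4), let $Y_j=\sum_{i=0}^{j-1}s_i$. Neuron $j$ has the form above, with

$$\epsilon=e^{-L_j},\qquad f_+=e^{-\Gamma(j-Y_j)},\qquad f_-=e^{-\Gamma Y_j}.$$

Send $L_n,L_{n-1},\dots,L_1$ to infinity in this order. Equation (S4) then determines recursively the law of $(z,s_0,\dots,s_j)$ given the higher bits.

Finally let $\Gamma\to\infty$. The functions $f_+$ and $f_-$ become the indicators that $s_0,\dots,s_{j-1}$ are all on and all off, respectively. By induction on $j$, all limiting conditional laws have full support, so the recursion is continuous in this limit.

Given $v$, the pair $(z,s_0)$ has its clamped stationary law. Hence $s_0=1$ with probability $p(h,v/K)$, where

$$p(h,x)=[1-\sigma(8x-4)]\,\sigma(h+1)+\sigma(8x-4)\,\sigma(h-2).$$

Each increment $v\to v+1$ turns on one bit $j$ and turns off all lower memory bits. For that bit, Eq. (S4) says that the limiting law $\pi$ of $v$ satisfies

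$$
\pi(v)\,p(h,v/K)=\pi(v+1)\,\big[1-p\big(h,(v+1)/K\big)\big]. \tag{S5}
$$

On $[0,1]^2$, we have $\partial_xp\le-c$ and $\partial_hp\ge c$ for some $c>0$. Also, $p(h,0)>0.7$ and $p(h,1)<0.3$. There is therefore a unique balance point $x_h$ with $p(h,x_h)=1/2$, and $dx_h/dh$ is bounded below by a positive constant.

By Eq. (S5),

$$\ln\frac{\pi(v+1)}{\pi(v)}=\ln\frac{p(h,v/K)}{1-p(h,v/K)}+O(1/K).$$

Once $|v-Kx_h|\ge\sqrt K$, each further step away from $Kx_h$ multiplies $\pi$ by at most $e^{-c'/\sqrt K}$, for large $K$. Summing the tails gives $\langle|v/K-x_h|\rangle=O(K^{-1/2})$, uniformly in $h$.

Clip $v/K$ to the range of $h\mapsto x_h$ and invert this map. The resulting estimate has mean error $O(K^{-1/2})$. Equation (S2) gives $I_\infty\ge N/2-O(1)$. ∎

## S3. Bounded synapses beyond the edge of stability

We prove Theorem 2(b). Put $g=w/4>1$. Constants, including the bounds implied by "bounded time", depend only on $g$.

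For every large $k$, we construct a network with $O(k\log^2k)$ neurons and $I_\tau\ge k/3-O(1)$ whenever $\tau\ge e^{Ck}$. Choosing the largest admissible $k$ and leaving unused neurons uncoupled then gives Eq. (6). Three small constants are fixed in the order $\delta,\varepsilon,\eta$, before $k\to\infty$.

### A. Populations and faults

A population $\mu$ consists of $M_\mu$ neurons with a common field. Its activity is $x_\mu=2M_\mu^{-1}\sum_{i\in\mu}s_i-1$. Give each of its neurons the weight $4J_{\mu\nu}/M_\nu$ from each neuron of population $\nu$. Then

$$
dx_\mu=(-x_\mu+\tanh\ell_\mu)\,dt+dm_\mu,\qquad \ell_\mu=\sum_\nu J_{\mu\nu}x_\nu+\text{const}, \tag{S6}
$$

where $m_\mu$ is a martingale. We call $\ell_\mu$ the *drive*. Equation (5) becomes $\sum_\nu|J_{\mu\nu}|\le g$.

A *fault* is a pair $(\mu,j)$, with $j$ an integer, such that $|m_\mu(t)-m_\mu(j)|>\eta$ for some $t\in[j,j+1]$. For any set $\mathcal F$ of distinct pairs,

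$$
\Pr(\text{all pairs in }\mathcal F\text{ are faults})\le\prod_{(\mu,j)\in\mathcal F}2e^{-\eta^2M_\mu/16}. \tag{S7}
$$

Indeed, $x_\mu$ jumps by $\pm2/M_\mu$ at rate at most $M_\mu$. For $|\lambda|\le1/2$, the process

$$\exp\{\lambda M_\mu[m_\mu(t)-m_\mu(j)]-4\lambda^2M_\mu(t-j)\}$$

is therefore a supermartingale. Stop it at the first deviation beyond $\eta$, or at time $j+1$. Different populations never jump together, so products of these stopped processes are supermartingales. Taking $\lambda=\pm\eta/8$ and summing over the signs gives Eq. (S7).

On a fault-free interval beginning at $t_0$, integration by parts gives

$$\zeta_\mu(t)=\int_{t_0}^te^{-(t-t')}\,dm_\mu(t')=O(\eta).$$

The difference $x_\mu-\zeta_\mu$ solves the noiseless equation with drive $\ell_\mu$. Fault-free populations thus follow the deterministic dynamics up to $O(\eta)$ errors. All dynamical inequalities below have margins that absorb these errors.

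Every population is excitatory, except that negative couplings are delivered by an inhibitory twin that receives the same drive as the original. After a bounded fault-free time, their activities agree up to $O(\eta)$. This enforces Dale's law.

### B. Gates and latches

Let $x_*>0$ solve $x_*=\tanh(gx_*)$. Call a signal *high* if it is within $\delta$ of $x_*$, *low* if it is within $\delta$ of $-x_*$, and *undefined* otherwise.

A *gate* is a chain of populations. The first has drive $\ell$, and each subsequent drive is $g$ times the preceding activity. For each margin $\lambda\in(0,1/2)$, one can choose its length and a delay $T=O_\delta(\log^2(1/\lambda))$ so that, for small $\eta$, the following hold after a fault-free time $T$:

- The output has modulus at most $x_*+\delta$, whatever the drive.
- The output is high if $\ell\ge\lambda$ throughout that time, and low if $\ell\le-\lambda$ throughout.

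To see this, apply comparison one stage at a time. Iterating $x\mapsto\tanh(gx)$ brings $[\lambda/2,1]$ within $\delta/2$ of $x_*$ in $O_\delta(\log(1/\lambda))$ steps. Each stage forgets its initial condition to the required accuracy in a time of the same order.

The drives $-x$, $(x+x'-x_*)/2$ and $(x+x'+x_*)/2$ implement NOT, AND and OR. If its inputs come from fault-free gates, an AND with one low input is low even when the other is undefined. Likewise, an OR with one high input is high. A majority of three, written as an OR of three ANDs, is therefore correct whenever two inputs are correct.

A *latch* is a population with drive $g_0x+\beta(S_1-S_0)$, where $S_0,S_1$ are gate outputs and $\beta=(g-1)/4$. Let $x_0>0$ solve $x_0=\tanh(g_0x_0)$. Choose $g_0\in(1,(1+g)/2)$ so close to $1$ that

$$\tanh(g_0x+2\beta x_*)>x\quad\text{for }-1\le x\le x_0.$$

The latch *holds* $1$ if $x\ge3x_0/4$, and holds $0$ if $x\le-3x_0/4$, up to $O(\eta)$. It is read by a gate with drive $x-x_0/2$. In the absence of faults, the sign of the drift gives three properties.

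1. If $S_1$ is high and $S_0$ is low, the latch holds $1$ after a bounded time, from any state. The same is true with $0$ and $1$ exchanged.
2. A stored $1$ persists while $S_0$ is low, and a stored $0$ persists while $S_1$ is low.
3. While both signals are low, the latch reads as $0$ as long as it stays below $x_0/4$. If it reaches $x_0/4$, it holds $1$ within a bounded time and keeps that value.

The reading threshold lies away from the unstable point $x=0$. By property 3, even a corrupted latch therefore has a defined, constant output apart from at most one transition of bounded duration.

To write a data signal $d$ using an enable signal $E$, we set $S_1=E\wedge d$ and $S_0=E\wedge\neg d$. By property 2, an undefined $E$ is harmless when $d$ equals the stored bit.

### C. Sensor and reset

The sensor and the reset are two populations with self-coupling $g_0$ and no input from other populations. We remove their diagonal weights, which changes Eq. (S6) by $O(1/M)$, and choose thresholds that preserve the symmetry $x\to-x$ at $h=0$. Each is then a reversible Curie-Weiss model.

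Its equilibrium law satisfies $\big||x|-x_0\big|\le x_0/8$, except with probability $e^{-cM}$ [15]. Such a population behaves like a latch with low inputs until a fault occurs. From any state, all of its neurons are on one time unit later with probability at least $e^{-CM}$. Its distance from equilibrium after time $t$ is therefore at most $(1-e^{-CM})^{\lfloor t\rfloor}$.

The *sensor* has size $M_S$ and gains $b_i=1/M_S$. No other neuron receives the input. Its equilibrium law is the symmetric one tilted by $e^{hx/2}$. Thus $p(h)=\Pr_h(x>0)$ satisfies, for large $M_S$,

$$
p'(h)=\tfrac12\mathrm{Cov}_h(\mathbf 1\{x>0\},x)\ge c>0. \tag{S8}
$$

The *reset* has size $M_R$ and is read like a latch. Follow it backward from the observation time $0$. By reversibility, this is the same Markov chain. With probability $1/2-o(1)$, it starts near $-x_0$ and first reaches $x_0/4$ after a time between $e^{cM_R}$ and $e^{C'M_R}$. The lower bound follows from Eq. (S7), and the upper bound from the preceding estimate.

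By the strong Markov property, with probability $1-o(1)$ it then has no fault for any prescribed constant time. During that time it moves to the upper well and stays there. In forward time, we obtain the following event of probability $1/2-o(1)$.

**(R)** Within $[-H,0]$, where $H=2e^{C'M_R}$, the reset signal is first high for a prescribed constant time. It then changes during an interval whose length is bounded independently of $\varepsilon$. It remains low from then until time $0$, for a duration at least $e^{cM_R}/2$.

### D. Clock and controller

Let $\rho$ be the reset signal, rescaled affinely so that low corresponds to $0$ and high to $1$. The oscillator consists of two populations $x,y$ with drives

$$(1+\varepsilon)x-3\varepsilon y+15\varepsilon^{3/2}\rho,\qquad 3\varepsilon x+(1+\varepsilon)y-3\varepsilon^{3/2}\rho.$$

These respect the budget for small $\varepsilon$. The quantity $\max(|x|,|y|)$ decreases whenever it exceeds $C\sqrt\varepsilon$. In the variables $(X,Y)=(x,y)/\sqrt\varepsilon$ and the time $\varepsilon t$,

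$$X'=X-3Y-X^3/3+15\rho,\qquad Y'=3X+Y-Y^3/3-3\rho,$$

up to errors $O(\varepsilon+\eta\varepsilon^{-3/2})$. Replacing a high or low $\rho$ by $1$ or $0$ adds an error $O(\delta)$.

For $\rho=1$, the distance from $(3,3)$ contracts at rate at least $5/4$, because $(X^2+3X+9)/3\ge9/4$. On (R), the oscillator is therefore released near $(3,3)$. For $\rho=0$, polar coordinates give

$$\frac{r'}r=1-\frac{r^2}3(\cos^4\phi+\sin^4\phi),\qquad \phi'=3+\frac{r^2}{12}\sin4\phi.$$

Including the small errors, the annulus $2\le r^2\le20$ is trapping, and $1\le\phi'\le5$ within it.

Two gates detect $X>1$ and $X<-1$, with margin $\sqrt\varepsilon/10$. Their delay is $O(\log^2(1/\varepsilon))\ll1/\varepsilon$. In each half-turn, one detector stays low while the other is high for a time at least $c/\varepsilon$. Both are low for a time at least $c/\varepsilon$ between these phases.

This clock drives any sequential circuit whose next-state logic has a fixed depth. Use two latches per bit. The phase $X>1$ writes the next state into the first latches, and the phase $X<-1$ copies it into the second. For small $\varepsilon$, each write finishes within its phase. Property 2 protects completed writes and unchanged bits during the clock edges. We OR the reset signal into $S_0$ of the second latches, so the circuit starts from the all-zero state.

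A Turing machine with $O(\log k)$ tape cells is such a circuit, of size $O(\log k)$. We use one as a *controller*, encoding its initial configuration as zero. It raises $O(\log k)$ enable lines in a fixed periodic order, with waits of polynomial length. The reset, oscillator and controller receive no signals from the rest of the network. Their trajectories are therefore independent of the sensor.

### E. A counter stored in unreliable populations

Let $K=4^k$, and let $G=e^{O(k)}$ be an integer fixed below. The logical state consists of a timer and a count, both initially zero, and occupies $n=\Theta(k)$ bits. At each *step*, the timer advances by one. At every $G$th step, a sample of the sensor is added to the count. After $KG$ steps, the state no longer changes.

We use Spielman's theorem [16]. There are binary linear codes with $n$ message bits and length $O(n)$ that correct any $\alpha n$ errors, for a constant $\alpha>0$. Their encoders and decoders are Boolean circuits of size $O(n\log n)$.

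Each position of the codeword is stored in a latch, called a *cell*, which is cleared by the reset. A circuit $\Phi$ of size $O(n\log n)$ decodes the cells, performs one logical step, and encodes the result. It reads the sample through an AND gate that masks it on steps when it is not needed.

One fault in $\Phi$ could corrupt all of its outputs. We therefore repeat the computation in time. Each position receives its output of $\Phi$ through a gate of its own, and has $D$ levels of three latches. A step proceeds as follows.

1. Write the sensor's readout into a sample latch.
2. Perform $3^D$ *rounds*. In each, wait for $\Phi$ to settle and write its outputs into the next first-level latches. After every three writes at a level below $D$, write their majority into the next latch one level higher.
3. Write the majority at level $D$ into the cell.

All positions share the controller's enable lines. Only one line is raised at a time, and successive writes are separated by waits. We will take $D=O(\log n)$, so a step lasts at most a polynomial time.

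The populations in $\Phi$ and at the positions are *small*, of size $M_0=C_0\log n$. The oscillator, controller, sample latch, and the gates serving them are *large*, of size $M_1=O(k)$. So are the gates reading the sensor and reset. The total number of neurons is $O(k\log^2k)$, provided $M_S,M_R=O(k)$.

**Lemma.** *Let $\Lambda=\mathrm{poly}(n)$ bound the duration of three steps. Assume (R), and assume that in $[-H,0]$ the large populations have no faults, while the small populations have at most $\alpha n$ faults in each interval of length $\Lambda$. Then, for a suitable $D=\log n+O(1)$, every step produces the correct codeword with at most $\alpha n$ wrong cells, provided the samples that are used are defined.*

*Proof.* Call a position *hit* in a step if its own populations have a fault during that step or within a bounded settling time before it. We show inductively that every position that is not hit ends the step with the correct bit. The reset starts the induction, since zero encodes zero.

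By the induction hypothesis and the fault bound, all but $\alpha n$ cells remain correct throughout the rounds of the next step. Call a round *spoiled* if a small population has a fault during it, or if some cell's output fails to be defined and constant during it.

After each write or local fault, property 3 allows a cell one settling interval and at most one later transition. Both have bounded duration. There are $O(n)$ cells and at most $\alpha n$ faults, so at most $C_1n$ rounds are spoiled, with $C_1$ independent of $D$.

In every other round, $\Phi$ receives a word within distance $\alpha n$ of the correct codeword, and returns the correct next codeword. A recursive majority of depth $D$ can be wrong or undefined only if at least $2^D$ of its inputs are. Choosing $2^D>C_1n$ completes the induction. ∎

### F. Choice of sizes and conclusion

Choose $M_S$, $\ln G$, $M_R$ and $M_1$, in that order, as sufficiently large constant multiples of $k$. We can then ensure that:

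- $K\,\mathrm{poly}(k)\,e^{-cM_S}\to0$;
- $K(1-e^{-CM_S})^{G-1}\to0$;
- the low period in (R) is longer than $KG+1$ steps;
- with probability $1-o(1)$, no large population has a fault in $[-H,0]$, where $H=e^{O(k)}$.

An interval of length $\Lambda$ meets only polynomially many pairs $(\mu,j)$. For large $C_0$, Eq. (S7) bounds the probability of more than $\alpha n$ small-population faults in it by

$$\big[\mathrm{poly}(n)\,e^{-\eta^2M_0/16}\big]^{\alpha n}\le n^{-\alpha n}.$$

A union bound over the $e^{O(k)}$ relevant intervals shows that the fault conditions of the Lemma hold with probability $1-o(1)$.

If $\tau\ge H^2$, the input is constant on $[-2H,0]$ with probability $1-o(1)$. The sensor's trajectory on $[-H,0]$ is then within $o(1)$, in total variation, of its equilibrium trajectory.

Condition on the trajectories of the reset, oscillator and controller, which fix the sampling times independently of the sensor. By the first size condition, the sensor stays in one well throughout each of the $K$ sampling windows that are used, with probability $1-o(1)$. By the second, these samples are within $o(1)$ in total variation of independent Bernoulli variables with mean $p(h)$. By Chebyshev's inequality, their average is within $2^{1-k}$ of $p(h)$, except with probability $1/16+o(1)$.

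Combining these bounds with (R), all required events occur with probability at least $1/2-1/16-o(1)>1/3$. On their intersection, the cells at time $0$ contain the final codeword with at most $\alpha n$ errors, since later steps rewrite the same values.

Decode the count and invert $p$, clipping to its range if necessary. By Eq. (S8), this estimates $h$ within $O(2^{-k})$. Equation (S2) gives $I_\tau\ge k/3-O(1)$, which proves Theorem 2(b). ∎

## References

[1] N. Brunel and J.-P. Nadal, Neural Comput. **10**, 1731 (1998).

[2] S. Sreenivasan and I. Fiete, Nat. Neurosci. **14**, 1330 (2011).

[3] G. Barzon, D. M. Busiello and G. Nicoletti, *Excitation-inhibition balance controls information encoding in neural populations*, arXiv:2406.03380.

[4] S. Azizpour, V. Priesemann, J. Zierenberg and A. Levina, *Finite integration time can shift optimal sensitivity away from criticality*, arXiv:2602.09491.

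[5] G. Tkačik, J. S. Prentice, V. Balasubramanian and E. Schneidman, Proc. Natl. Acad. Sci. USA **107**, 14419 (2010).

[6] V. Ngampruetikorn, D. J. Schwab and G. J. Stephens, *Energy consumption and cooperation for optimal sensing*, arXiv:1809.04095.

[7] J. A. Owen and J. M. Horowitz, *Size limits sensitivity in all kinetic schemes*, arXiv:2112.07777.

[8] F. J. Samaniego, IEEE Trans. Inf. Theory **19**, 636 (1973).

[9] F. T. Leighton and R. L. Rivest, IEEE Trans. Inf. Theory **32**, 733 (1986). For later work, see T. Berg, O. Ordentlich and O. Shayevitz, *Statistical inference with limited memory: a survey*, arXiv:2312.15225.

[10] I. Ginzburg and H. Sompolinsky, Phys. Rev. E **50**, 3171 (1994).

[11] R. L. Dobrushin, Theory Probab. Appl. **13**, 197 (1968).

[12] J. von Neumann, in *Automata Studies* (Princeton University Press, 1956); W. S. Evans and L. J. Schulman, IEEE Trans. Inf. Theory **45**, 2367 (1999).

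[13] M. G. Taylor, Bell Syst. Tech. J. **47**, 2299 (1968); D. A. Spielman, *Highly fault-tolerant parallel computation*, Proc. 37th FOCS (1996).

[14] S. Friedrichs, M. Függer and C. Lenzen, *Metastability-containing circuits*, IEEE Trans. Comput. **67**, 1167 (2018).

[15] R. S. Ellis, *Entropy, Large Deviations, and Statistical Mechanics* (Springer, 1985), Ch. IV.

[16] D. A. Spielman, *Linear-time encodable and decodable error-correcting codes*, IEEE Trans. Inf. Theory **42**, 1723 (1996).
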